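\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,framed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\BQ}{\mathbb Q}
\newcommand{\BR}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\dv}{div}

\title{Secret Partitions and Nearly Optimal Private List-Decoding\\ of Mixture Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
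\maketitle

\begin{abstract}
We give a general method for running a differentially private estimator on the unknown components of a mixture. Given any property of datasets that is preserved by deleting points, the method secretly splits its input into groups with that property and releases one estimate per group. The privacy cost depends neither on the number of groups nor on the complexity of the property.

We use this method to privately list-decode means and covariances. If a distribution on $\BR^d$ contains a log-concave component of weight $w$, and is otherwise arbitrary, then $\tO(d^{3/2}/(w\eps))$ samples suffice to output $\tO(1/w)$ candidates, one of which approximates the component in spectral order. The approximation factor is $\tO(1/w^2)$ for $w\ge d^{-1/2}$ and quasi-polynomial in $1/w$ in general. The sample complexity and the list size are optimal up to logarithmic factors. For mixtures of $k$ Gaussians, the cost of crudely locating the components drops from roughly $k^{1.5}d^{1.75}+k^2d$~\cite{AMN24} to $kd^{1.5}$, which is the cost when every sample is labeled by its component. We also convert any resilient estimator into a private list-decoder, paying the noise of the Gaussian mechanism instead of the dimension of the parameter space.
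\end{abstract}

\section{Introduction}

A private estimator must scale its noise to the data, so it needs a rough idea of where the data lie and what shape they have. For one Gaussian in $d$ dimensions, this information can be obtained privately from $\tO(d^{3/2})$ samples, with no prior bounds on the parameters~\cite{BHS23}. A mixture has one location and one shape for each component. These may differ by arbitrarily large factors, the components may overlap, and we are not told which sample came from which.

Ashtiani, Majid and Narayanan~\cite{AMN24} identified this as the main obstacle to learning Gaussian mixtures privately. Accurate parameter estimation needs exponentially many samples in the number of components $k$~\cite{MV10}. They showed that a \emph{crude} estimate of every heavy component needs only about $k^{1.5}d^{1.75}+k^2d$ samples, and that such estimates reduce density estimation to hypothesis selection. If the samples were labeled, we could treat each component separately and use about $kd^{1.5}$ samples. This paper asks whether the missing labels cost anything under privacy, for this task and for estimation in mixtures more generally.

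We begin with the definitions. All covariance matrices are nonsingular and $\log$ is the natural logarithm.

\begin{defn}[Differential privacy~\cite{DMNS06,DR14}]
Write $P\approx_{\eps,\delta}Q$ if $P(E)\le e^\eps Q(E)+\delta$ and $Q(E)\le e^\eps P(E)+\delta$ for every event $E$. An algorithm is $(\eps,\delta)$-DP if this relation holds between its output distributions on any two datasets that differ by replacing one record.
\end{defn}

\begin{defn}[Crude approximation]
A pair $(\hat\mu,\hat\Sigma)$ is an \emph{$R$-approximation} of $(\mu,\Sigma)$ if $\Sigma/R\preceq\hat\Sigma\preceq R\Sigma$ and $\|\hat\Sigma^{-1/2}(\mu-\hat\mu)\|_2^2\le R$.
\end{defn}

\begin{defn}[List-decoding]
An algorithm \emph{list-decodes} a class of distributions with weight $w$, factor $R$ and failure probability $\beta$ if the following holds for every $\cP$ in the class and every distribution $\cQ$. Given i.i.d.\ samples from $w\cP+(1-w)\cQ$, it outputs a list that, with probability at least $1-\beta$, contains an $R$-approximation of the mean and covariance of $\cP$.
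\end{defn}

A list-decoder with failure probability $w/100$ finds \emph{all} components of weight at least $w$ in a mixture, with probability $0.99$.

\subsection{Results}

Our main theorem shows that the labels save at most logarithmic factors in the sample complexity of crude estimation. The notation $\tO$ hides polylogarithmic factors in all parameters, including $1/\delta$.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $w\in(0,1]$, $\eps,\delta\in(0,1)$ and $L=\log\frac{4d}{w\delta}$. There is an inefficient $(\eps,\delta)$-DP algorithm that list-decodes log-concave distributions on $\BR^d$ with weight $w$ and failure probability $w/100$ from
\[
\tO\left(\frac{d^{3/2}}{w\eps}\right)
\]
samples. Its list has $\tO(1/w)$ entries. Its factor is $R=\tO(1/w^2)$ if $w\ge d^{-1/2}$, and $R=\exp\big(O(\log^2(L/w))\big)$ for every $w$.
\end{theorem}

The crude estimator of~\cite{AMN24} assumes that the input is exactly a Gaussian mixture, and its factor is $n^{12}$ for $n$ samples. Theorem~\ref{thm:main} assumes nothing about the rest of the distribution, and its factor depends on $d$ only through $L$. Our factor is smaller for $w\ge d^{-1/2}$ and can be larger otherwise, but hypothesis selection pays only for $\log R$. As a by-product, Gaussian mixtures can be privately learned to total variation distance $\alpha$ from $\tO(kd^2/\alpha^2+kd^2/(\alpha\eps))$ samples, for all $k$ and $d$ (Appendix~\ref{sec:finish}).

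The main tool is a theorem about arbitrary datasets. Call a family $\cF$ of datasets \emph{hereditary} if it is closed under deleting records, and write $Y-i$ for $Y$ with record $i$ deleted.

\begin{theorem}[Secret partitions]\label{thm:partition}
Let $\eps,\delta\in(0,1)$, $m\ge1$ and $n\ge2$. Let $\cF$ be hereditary, and let $\cM$ be a mechanism with $\cM(Y)\approx_{\eps,\delta}\cM(Y-i)$ whenever $Y\in\cF$, $|Y|>m$ and $i\in Y$. Then there is a $(4\eps,100\delta)$-DP algorithm that, on any dataset $X$ of size $n$, chooses disjoint subsets $Y_1,Y_2,\ldots\in\cF$ of $X$, each of size at least $m$, and outputs $\cM(Y_1),\cM(Y_2),\ldots$ With probability $1-\delta$, every subset of $X$ that belongs to $\cF$ has at most
\[
O\left(\frac{\log(2/\delta)}{\eps^2}\Big(m\log n+\log\frac1\delta\Big)\right)
\]
records outside $\bigcup_tY_t$.
\end{theorem}

The mechanism $\cM$ needs to be private only on the well-behaved datasets in $\cF$, while the final algorithm is private on all inputs. No dimension, volume or covering number appears in the bound.

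Theorem~\ref{thm:partition} gives a general conversion from robustness to privacy. It applies to subpopulations that form a small minority of the data, and it uses a version of the resilience condition of~\cite{SCV18}. We state it for $\eps=1$. For i.i.d.\ data, any smaller $\eps$ costs a factor $O(1/\eps)$ in samples, by subsampling.

\begin{theorem}\label{thm:resilience}
There is a constant $c>0$ for which the following holds. Let $w\in(0,1]$, $\delta\in(0,1)$, $n\ge3$, $\ell=\log(n/\delta)$ and $m=2\lfloor cwn/\ell^2\rfloor$, and assume $m\ge2$. Let $f$ be any map from datasets to $\BR^b$, let $\|\cdot\|$ be any norm, and let $\alpha,\rho>0$. Call $G$ \emph{resilient around $\theta$} if every $Z\subseteq G$ satisfies
\[
\|f(Z)-\theta\|\le\alpha\ \text{ when }|Z|\ge wm/2,\qquad \|f(Z)-\theta\|_2\le\rho\ \text{ when }|Z|\ge m/2 .
\]
There is a $(1,\delta)$-DP algorithm that outputs $O(\ell^2/w)$ vectors on any dataset $X$ of size $n$. With probability $1-2/n$, for every $G\subseteq X$ of size at least $wn$ and every $\theta$ around which $G$ is resilient, some output $\hat\theta$ satisfies
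\[
\|\hat\theta-\theta\|\le4\alpha+O\left(\frac{\ell^2\rho}{\sqrt{wn}}\right)\cdot\BE_{g\sim\cN(0,I_b)}\|g\| .
\]
\end{theorem}

For example, let $f$ be the empirical mean and let $G$ be drawn from $\cN(\mu,I_d)$. For the $\ell_\infty$ norm, a union bound gives $\alpha=O(\sqrt{\log nd})$ and $\rho=O(\sqrt{d/m}+\sqrt{\log n})$. So $\tO(\sqrt d/(w\eps))$ samples locate every heavy mean up to $\ell_\infty$ error $\tO(1)$. The usual volume bound for the conversion of~\cite{HKMN23} asks for order $d$ samples here, even when $w=1$.

To certify that Theorem~\ref{thm:main} is nearly optimal, we include a lower bound that applies to lists and to large factors. Its proof also applies when the samples are labeled.

\begin{theorem}\label{thm:lower}
Let $d$ be at least a sufficiently large constant, $R\ge3$, $\eps\le1$ and $\delta\le(\eps/d)^4$. Any $(\eps,\delta)$-DP algorithm that list-decodes Gaussians with weight $w$, factor $R$, failure probability $1/3$ and list size at most $e^{d^2/5}$ uses $\Omega\big(d^{3/2}/(w\eps\log R)\big)$ samples.
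\end{theorem}

A list of size $\Omega(1/w)$ is necessary because there can be $\lfloor1/w\rfloor$ distant components. A factor $R=\Omega(1/w)$ is necessary for lists of size $e^{o(d)}$, even without privacy (Appendix~\ref{sec:lower}). We do not know whether a factor polynomial in $1/w$ can be achieved at the optimal sample size when $w<d^{-1/2}$. Our algorithms are not computationally efficient, and we have not optimized the logarithmic factors.

\subsection{Related work}

Private list-decoding was introduced in~\cite{AAL21} as a route to learning mixtures, and was carried out there for univariate Gaussians. Unrestricted Gaussian mixtures were first learned privately in~\cite{AAL24}, and agnostically in~\cite{AAL25}, from roughly $k^2d^4$ samples. The closest work to ours is~\cite{AMN24}. We take from it the crude approximation problem, and the idea of certifying a group of points by checking that no large subset lies in a thin slab. It was recently shown that every learnable class of distributions is privately learnable~\cite{AAB+26}. That reduction concerns total variation distance, and for Gaussian mixtures it roughly squares the sample complexity. Efficient list-decoding of means under pure privacy is studied in~\cite{Pure26}. Without privacy, list-decoding goes back to~\cite{BBV08,CSV17}, and the problem for covariances was studied in~\cite{IK22}.

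The general conversions from robustness to privacy in~\cite{LKO22,HKMN23,AUZ23} use the exponential mechanism and pay for a ratio of volumes in parameter space. The exponent $1.75$ in~\cite{AMN24} comes from a refined bound on this ratio. FriendlyCore~\cite{TCK+22} resembles Theorem~\ref{thm:partition} in that it secretly filters the data before running a mechanism that is private only on nice inputs. It extracts a single majority cluster defined by a pairwise predicate. Our way of charging each record only once over many rounds is inspired by the analysis of private set cover~\cite{GLM+10}; see also~\cite{KMS21}. There the selected sets are public, and the guarantee degrades with the logarithm of the number of candidate sets.

Within a group we use the Gaussian sampling mechanism of~\cite{AKT+23}, analyzed through leverage scores as in~\cite{BHS23}. We also use the principle that privacy implies generalization~\cite{DFH+15}. Lower bounds for a single covariance, for error up to a small constant factor, appear in~\cite{KMS22,Nar23,PH24}. Our proof of Theorem~\ref{thm:lower} combines the score attack~\cite{CWZ23,PH24} with the supersolution method for Hardy inequalities in negative curvature~\cite{BGG17}.

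\section{Technical overview and roadmap}

\subsection{Overview of Theorems~\ref{thm:partition} and~\ref{thm:resilience}}

\paragraph{Choosing one group:} Draw $Y\subseteq X$ from $\cF$ with probability proportional to $z^{|Y|}$, for a small $z>0$. This is the hard-core model of statistical physics. Fix a record $i$ and consider $Y-i$. By heredity, it is a possible outcome on the dataset $X-i$. Each such outcome $Z$ now has weight either $z^{|Z|}$ or $(1+z)z^{|Z|}$, depending on whether $i$ can be added to it. So $Y-i$ has nearly the same law whether or not $i$ is present, and $\cM$ hides the difference between $Y$ and $Y-i$. The chosen set also tends to be large, since the subsets of any $G\in\cF$ have total weight $(1+z)^{|G|}$.

\paragraph{Choosing many groups:} We remove $Y$ and repeat. Composition over $k$ rounds would lose a factor $\sqrt k$. However, record $i$ influences a round only to the extent that it is likely to be removed in that round, and it is removed at most once. We show that the likelihood ratio of the entire process is a martingale with total variance at most $z$, however many rounds there are.

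\paragraph{A stable estimate for one group:} For Theorem~\ref{thm:resilience} we need a statistic of low sensitivity on resilient sets. We use a weighted circumcenter of all plausible parameters. Adding a record changes the defining objective by $O(\rho^2/m)$. The objective is strongly convex, so its minimizer moves by $O(\rho/\sqrt m)$.

\subsection{Overview of Theorem~\ref{thm:main}}

\paragraph{First attempt:} Let $\cF$ consist of the sets that are concentrated and anti-concentrated with respect to some ellipsoid. On such a set, $\tO(d^{3/2})$ points suffice to release the second moment matrix. Theorem~\ref{thm:partition} covers most points of a component by $\tO(1/w)$ groups. One group therefore shares about $wd^{3/2}$ points with the component. If $w\ge d^{-1/2}$, this is more than $d$, which forces the two ellipsoids to be similar.

For smaller $w$ this argument fails. Consider many concentric Gaussians, each nearly flat in a different random direction. A group with one point from each looks like a spherical sample and resembles none of the components. Groups of this kind could use up the data. The same obstacle causes the $k^2d$ term in~\cite{AMN24}.

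\paragraph{Privacy gives one inequality:} The released ellipsoids are private, so they are almost independent of any single sample. A fresh sample is unlikely to lie in an ellipsoid that is much thinner than its component in some direction. Thus the ellipsoid assigned to a point may be much too wide, but it is never much too thin.

\paragraph{Repeated passes give the other:} We partition the data $O(\log n)$ times. Each point keeps a secret ellipsoid, roughly the intersection of dilations of the ellipsoids assigned to it so far. Each pass gives priority to the groups that shrink the volumes of their members' secret ellipsoids the most. The true component is always an available group, so most of its points make at least half as much progress as the truth would give them. After $O(\log n)$ passes, their secret ellipsoids are correct up to a quasi-polynomial factor in every direction. A last pass then releases a group that matches them.

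\subsection{Roadmap}

Appendix~\ref{sec:prelim} lists the standard facts that we use. Appendix~\ref{sec:partition} proves Theorem~\ref{thm:partition}, in a stronger form that allows priorities. Appendices~\ref{sec:resilience}, \ref{sec:main} and~\ref{sec:lower} prove Theorems~\ref{thm:resilience}, \ref{thm:main} and~\ref{thm:lower}, respectively.

\appendix

\section{Preliminaries}\label{sec:prelim}

Records are indexed, and a subset of a dataset means a subset of its indices. An algorithm designed for $n$ records can be run on fewer, with the same parameters. Families and maps are assumed to be measurable. For positive definite $W$ we write $\|u\|_W^2=u^\top Wu$.

\subsection{Differential privacy}

\begin{fact}[\cite{DR14,BBG18}]\label{fact:dp} Let $\eps\in(0,1)$ in (c) and (d).
\begin{enumerate}[label=(\alph*),nosep]
\item Suppose two processes have $T$ steps, and given any common history the laws of their next steps are $\approx_{\eps,\delta}$. Then the laws of the processes are $\approx_{T\eps,T\delta}$.
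\item If the outputs of an algorithm on $X$ and $X-i$ are $\approx_{\eps,\delta}$ for all $X$ and $i$, then it is $(2\eps,(1+e^\eps)\delta)$-DP.
\item Running a $(1,\delta)$-DP algorithm on $n$ records chosen uniformly without replacement from $\lceil2n/\eps\rceil$ records is $(\eps,\delta)$-DP.
\item If $\sigma\ge2\|a-a'\|_2\sqrt{\log(2/\delta)}/\eps$, then $\cN(a,\sigma^2I)\approx_{\eps,\delta}\cN(a',\sigma^2I)$.
\end{enumerate}
\end{fact}

\subsection{Concentration bounds}

\begin{fact}[\cite{CW01,LV07}]\label{fact:lc}
There is a constant $C_0$ such that every affine function $\xi$ of a log-concave random vector with $\BE\xi^2=1$ satisfies $\BP(|\xi|\le t)\le C_0t$ and $\BP(|\xi|>t)\le C_0e^{-t/C_0}$ for all $t>0$.
\end{fact}

\begin{fact}\label{fact:conc} The following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item \cite{BBL05} Fix a class of sets of VC dimension $V$, and draw $N\ge2$ i.i.d.\ points. With probability $1-\beta$, every set $E$ in the class contains at most $2N\BP(E)+O(V\log N+\log(1/\beta))$ of them.
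\item \cite{Tro12} If $0\preceq M_j\preceq\lambda I$ are independent $D\times D$ matrices and $\sum_j\BE M_j\preceq NI$, then $\sum_jM_j\preceq2NI$ with probability at least $1-De^{-N/(3\lambda)}$.
\item \cite{Ver18} For a sufficiently large constant $C$, the empirical second moment $\hat S$ of $q\ge C(D+\log(1/\beta))$ draws from $\cN(0,S)$ in $\BR^D$ satisfies $S/2\preceq\hat S\preceq2S$ with probability $1-\beta$.
\item \cite{LM00} If $q\ge\log(2/\beta)$, then $|\chi_q^2-q|\le4\sqrt{q\log(2/\beta)}$ with probability $1-\beta$.
\end{enumerate}
\end{fact}

\section{Secret Partitions}\label{sec:partition}

\subsection{Algorithm}

We allow a sequence of hereditary families $(\cF_v)_{v\in\mathbb Z}$, where a higher \emph{level} $v$ has higher priority. Whether $Y\in\cF_v$ depends only on the records in $Y$. We make two assumptions.
\begin{enumerate}[label=(A\arabic*),nosep]
\item Every set of $m$ records belongs to at most $n^2$ of the families.
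\item $\cM(Y)\approx_{\eps,\delta}\cM(Y-i)$ whenever $Y\in\bigcup_v\cF_v$, $|Y|>m$ and $i\in Y$.
\end{enumerate}
Set
\begin{equation}\label{eq:partition}
z=\frac{\eps^2}{32\log(2/\delta)},\qquad\Lambda=\frac{n^{m+3}}{\delta},\qquad U=\left\lceil\frac{4\log\Lambda}{z}\right\rceil .
\end{equation}

\begin{framed}
\noindent\textbf{Algorithm 1:} \textsc{Partition}$(X)$, for $|X|\le n$.

\noindent Start with all records in the \emph{pool}. Visit in decreasing order the levels $v$ for which $\cF_v$ contains an $m$-subset of $X$. At level $v$, repeat the following round.
\begin{enumerate}[nosep]
\item Give weight $z^{|Y|}$ to each subset $Y\in\cF_v$ of the pool with $|Y|\ge m$. Give weight $\Lambda$ to the symbol \textsc{stop}. Draw one outcome with probability proportional to its weight.
\item If the outcome is \textsc{stop}, go to the next level. If it is a set $Y$, release $\cM(Y)$ and remove $Y$ from the pool.
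\end{enumerate}
\end{framed}

By (A1), at most $n^{m+2}$ levels are visited. So there are at most $n^{m+2}+n\le n^{m+3}$ rounds.

\subsection{Analysis}

\begin{lemma}[Coverage]\label{lem:cover}
With probability $1-\delta$, the following holds for every $v$ and every $G\subseteq X$ in $\cF_v$. All but at most $U$ records of $G$ lie in sets chosen at levels $v$ or higher.
\end{lemma}

\begin{proof}
Consider a round at level $v$ in which the pool contains a member of $\cF_v$ of size $U$. Its subsets of size at least $m$ have total weight at least $(1+z)^U-n^m$. Since $\Lambda\ge n^m$, the total weight of all outcomes is at least $(1+z)^U\ge e^{zU/2}\ge\Lambda^2$. Hence \textsc{stop} has probability at most $1/\Lambda$. With probability $1-n^{m+3}/\Lambda=1-\delta$, it is never drawn in such a round. By heredity, fewer than $U$ records of $G$ are then in the pool when level $v$ ends. If level $v$ is not visited, then $|G|<m\le U$.
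\end{proof}

For privacy we prove a stronger statement, which will let us run the algorithm repeatedly. For a record $i$, the \emph{$i$-view} of an execution is the sequence of triples $(v,Y-i,\cM(Y))$ over all chosen sets $Y$. It reveals the outputs, and the group of every record other than $i$.

\begin{lemma}[Privacy]\label{lem:view}
The $i$-views of \textsc{Partition}$(X)$ and \textsc{Partition}$(X-i)$ are $\approx_{2\eps,10\delta}$.
\end{lemma}

\begin{proof}
Let both executions visit the levels determined by $X$. An extra level yields \textsc{stop} immediately, so this does not change the view on $X-i$.

\emph{Step 1: sets of minimum size.} Modify the execution on $X$ by giving weight zero to the sets of size exactly $m$ that contain $i$. Let $N_v$ be the number of $m$-subsets of $X$ in $\cF_v$, so $\sum_vN_v\le n^{m+2}$. A round at level $v$ of the original execution draws a forbidden set with probability at most $N_v/\Lambda$. Each level has at most $n$ rounds with a nonempty pool. So the modification changes the law by at most $n\sum_vN_v/\Lambda\le\delta$ in total variation. Let $\BP$ denote the modified execution on $X$, and $\BQ$ the execution on $X-i$.

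\emph{Step 2: the likelihood ratio.} Let $\tau$ be the sequence of outcomes of all rounds, with $i$ deleted and without the outputs of $\cM$. By heredity and Step 1, every $\tau$ that is possible under $\BP$ is possible under $\BQ$. Let $a_t=1$ if outcome $t$ of $\tau$ is a set $Y$ with $Y\cup\{i\}\in\cF_v$, where $v$ is the current level, and let $a_t=0$ otherwise. Define
\[
p_t=\BQ(a_t=1\mid\text{earlier outcomes}),\qquad\pi_t=\prod_{s\le t}\frac1{1+zp_s},\qquad\pi_0=1 .
\]
Both $p_t$ and $\pi_t$ are determined before round $t$. After the last round, set $a_t=p_t=0$.

While $i$ is in the pool, the total weight in round $t$ under $\BP$ is $1+zp_t$ times the total weight under $\BQ$. Once $i$ has left the pool, the two executions have the same transition probabilities. Let $t^*$ be the round in which $i$ leaves, with $t^*=\infty$ if it never does. Then
\[
\BP(\tau,\,t^*=t)=\BQ(\tau)\,za_t\pi_t,\qquad\BP(\tau,\,t^*=\infty)=\BQ(\tau)\,\pi_\infty .
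\]
Since $\pi_{t-1}-\pi_t=zp_t\pi_t$, we have $\sum_tzp_t\pi_t=1-\pi_\infty\le1$. Summing over $t^*$ gives
\[
\Pi(\tau):=\frac{\BP(\tau)}{\BQ(\tau)}=1+\sum_tz\pi_t(a_t-p_t).
\]

\emph{Step 3: concentration.} Under $\BQ$ the summands are martingale differences. Their conditional variances sum to at most $\sum_tz^2\pi_t^2p_t\le z$, so $\BE_\BQ\Pi^2\le2$. A Bernoulli variable $a$ with mean $p$ satisfies $\BE e^{c(a-p)}\le e^{c^2p}$ for $|c|\le1$. Hence, for $|u|\le1/z$,
\[
\exp\Big(\sum_{s\le t}\big[uz\pi_s(a_s-p_s)-u^2z^2\pi_s^2p_s\big]\Big)
\]
is a supermartingale, and $\BE_\BQ e^{u(\Pi-1)}\le e^{u^2z}$. Let $B$ be the event $|\Pi-1|>\eps/2$. Taking $u=\pm\eps/(4z)$ gives $\BQ(B)\le2e^{-\eps^2/(16z)}=\delta^2/2$. By Cauchy--Schwarz, $\BP(B)=\BE_\BQ[\Pi\mathbf 1_B]\le\delta$. Outside $B$ we have $e^{-\eps}\le\Pi\le e^\eps$.

\emph{Step 4: the outputs.} Given $\tau$ and $t^*$, the outputs of $\cM$ are independent, and only the one in round $t^*$ can have a different law under $\BP$ than under $\BQ$. By (A2), and by averaging over $t^*$, the conditional laws of the view given $\tau$ are $\approx_{\eps,\delta}$. With Step 3, the views under $\BP$ and $\BQ$ are $\approx_{2\eps,2\delta}$. Undoing Step 1 adds at most $e^2\delta$ to the second parameter.
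\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
Take $\cF_0=\cF$ and let all other families be empty. Apply Lemmas~\ref{lem:cover} and~\ref{lem:view} and Fact~\ref{fact:dp}(b).
\end{proof}

\section{From Resilience to Private List-Decoding}\label{sec:resilience}

We use the notation of Theorem~\ref{thm:resilience}. Let $\cF$ be the family of sets that are resilient around some point. It is hereditary. The next lemma uses the standard fact that minimizers of strongly convex functions are stable.

\begin{lemma}\label{lem:center}
There is a map $Y\mapsto\theta_Y$ on the members of $\cF$ of size at least $m$ with two properties. If $Y$ is resilient around $\theta_0$, then $\|\theta_Y-\theta_0\|\le2\alpha$. If $|Y|>m$, then $\|\theta_Y-\theta_{Y-i}\|_2\le4\rho/\sqrt m$.
\end{lemma}

\begin{proof}
Let $s_Y(\zeta)$ be the size of the largest subset of $Y$ that is resilient around $\zeta$. Let $K_Y=\{\zeta:s_Y(\zeta)\ge m/2\}$ and $\lambda=32\rho^2/m$. Define $\theta_Y$ to be the minimizer of
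\[
\Phi_Y(\theta)=\sup_{\zeta\in K_Y}\big(\|\theta-\zeta\|_2^2+\lambda s_Y(\zeta)\big).
\]
Suppose $Y$ is resilient around $\theta_0$. For each $\zeta\in K_Y$, some set of size at least $m/2$ is resilient around both $\zeta$ and $\theta_0$. So $K_Y$ lies in the closed convex set
\[
K=\{\zeta:\|\zeta-\theta_0\|\le2\alpha,\ \|\zeta-\theta_0\|_2\le2\rho\}.
\]
Thus $\Phi_Y$ is finite and $2$-strongly convex, and its minimizer is unique. Projection onto $K$ does not increase $\Phi_Y$, so $\theta_Y\in K$. This proves the first property.

Let $Y'=Y-i$. It is also resilient around $\theta_0$, so $\theta_{Y'}\in K$. We claim that $\Phi_{Y'}\le\Phi_Y\le\Phi_{Y'}+\lambda$ on $K$. By heredity, $s_{Y'}\le s_Y\le s_{Y'}+1$. This gives the first inequality, and handles the terms with $\zeta\in K_{Y'}$ in the second. If $\zeta\in K_Y\setminus K_{Y'}$, then $s_Y(\zeta)=m/2$, and for $\theta\in K$ its term is at most
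\[
16\rho^2+\lambda m/2=\lambda m\le\lambda s_{Y'}(\theta_0)\le\Phi_{Y'}(\theta).
\]
This proves the claim. Strong convexity now gives
\[
2\|\theta_Y-\theta_{Y'}\|_2^2\le\big[\Phi_Y(\theta_{Y'})-\Phi_Y(\theta_Y)\big]+\big[\Phi_{Y'}(\theta_Y)-\Phi_{Y'}(\theta_{Y'})\big]\le\lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:resilience}]
Let $\cM(Y)=\theta_Y+\sigma g$ with $g\sim\cN(0,I_b)$. By Lemma~\ref{lem:center} and Fact~\ref{fact:dp}(d), some $\sigma=O(\rho\sqrt{\ell/m})$ satisfies the hypothesis of Theorem~\ref{thm:partition} with parameters $1/4$ and $\delta/(100n)$. The resulting algorithm is $(1,\delta)$-DP and has at most $n/m=O(\ell^2/w)$ outputs.

With probability $1-1/n$, every resilient $G$ has $O(\ell^2m)$ uncovered records, which is at most $wn/2$ when $c$ is small. If $|G|\ge wn$, some chosen set $Y$ therefore has $|Y\cap G|\ge wm/2$. Say $Y$ is resilient around $\theta_0$ and $G$ around $\theta$. Both points are within $\alpha$ of $f(Y\cap G)$, so $\|\theta_Y-\theta\|\le4\alpha$.

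Finally, $\|\cdot\|$ is $O(\BE\|g\|)$-Lipschitz with respect to $\|\cdot\|_2$. By Gaussian concentration, with probability $1-1/n$ all the noise vectors have norm $O(\sigma\sqrt\ell\,\BE\|g\|)$. We have $\sigma\sqrt\ell=O(\ell^2\rho/\sqrt{wn})$.
\end{proof}

\section{List-Decoding Means and Covariances}\label{sec:main}

By Fact~\ref{fact:dp}(c), it suffices to prove Theorem~\ref{thm:main} with $(1,\delta)$-DP and $\tO(d^{3/2}/w)$ samples. Replace each sample $x$ by $y=(1,x)\in\BR^D$, where $D=d+1$. For the log-concave component $\cP$, let $W^*=\BE_\cP[yy^\top]$ and $A^*=(W^*)^{-1}$. For a set $Y$, let $S_Y=\sum_{y\in Y}yy^\top$. Our goal is to approximate $W^*$.

\subsection{Algorithm}

\paragraph{Parameters:} Choose sufficiently large constants $C_1,C_2,C_3$, in this order. Let $n\ge3$ be the least integer with $wn\ge C_3\ell^{22}D^{3/2}$, where $\ell=\log(n/\delta)$. Then $\ell=O(L)$. Set
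\begin{gather*}
J=\lceil\log_2n\rceil,\quad T=4J+2,\quad\eps_0=\frac1{4T},\quad\delta_0=\frac\delta{n^4},\quad N=\Big\lfloor\frac{wn}2\Big\rfloor,\quad m=\Big\lfloor\frac N{C_2\ell^6}\Big\rfloor,\\
\kappa=C_1\ell,\quad q=\lceil C_1D\ell\rceil,\quad\gamma=\frac{m^3}{128C_0^2N^3},\quad\Gamma=n^{10},\quad\eta_j=(4\Gamma)^{-j},\quad R_0=(4\Gamma)^{J+1}.
\end{gather*}
Let $U$ be as in~\eqref{eq:partition} with privacy parameters $\eps_0,\delta_0$. Then $U=O(\ell^4m)$ and $1/\gamma=O(\ell^{18})$. The choice of constants ensures that
\begin{equation}\label{eq:params}
T(J+1)U\le\frac N2,\qquad m\ge\max(4q,T),\qquad\frac{\kappa^2D}{\gamma N}\le\frac{\eps_0}{4\sqrt{q\log(2/\delta_0)}},
\end{equation}
and that $8/\gamma$, $\kappa^2D$ and $D\log(1+\Gamma)+2$ are all at most $n$.

\begin{defn}
A set $Y$ \emph{fits} a positive definite matrix $W$ if the following hold.
\begin{enumerate}[label=(F\arabic*),nosep]
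\item $\|y\|_{W^{-1}}^2\le\kappa^2D$ for all $y\in Y$.
\item $S_Y\preceq2NW$.
\item For all $u\ne0$ and $t>0$, at most $2C_0tN+q$ points of $Y$ have $|\langle u,y\rangle|\le t\|u\|_W$.
\item For all $u\ne0$, at most $q$ points of $Y$ have $|\langle u,y\rangle|>\kappa\|u\|_W$.
\end{enumerate}
\end{defn}

If $Y$ fits $W$, so does every subset of $Y$.

\paragraph{One group:} The mechanism $\cM(Y)$ draws $q$ vectors from $\cN(0,S_Y)$, computes their empirical second moment $\hat S$, and releases $A=4N\hat S^{-1}$.

\paragraph{One pass:} Each record $i$ may carry a secret positive definite matrix $H_i$. A pass is specified by an integer-valued function $\lev_i(W)$, which depends on $i$ only through $H_i$. It runs \textsc{Partition} with parameters $\eps_0,\delta_0$, the mechanism $\cM$, and the hereditary families
\[
\cF_v=\{Y:\ Y\text{ fits some }W\text{ such that }\lev_i(W)=v\text{ for all }i\in Y\}.
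\]
A record in a chosen set \emph{receives} the matrix $A$ released for that set. Records that receive nothing are discarded.

For positive definite $H$ and $A$, define the gain $g(H,A)=\log\det(H+A)-\log\det H$. Let $\bar g$ be $g$ clipped to the interval $[1,n]$.

\begin{framed}
\noindent\textbf{Algorithm 2:} \textsc{List-Decode}$(y_1,\ldots,y_n)$.
\begin{enumerate}[nosep]
\item Run a pass with $\lev_i(W)=\lfloor-\log\det W\rfloor$. If record $i$ receives $A$, set $H_i\leftarrow A$.
\item For each stage $j=1,\ldots,J$, do the following four times. Run a pass with $\lev_i(W)=\lfloor\log_2\bar g(H_i,\eta_jW^{-1})\rfloor$. If record $i$ receives $A$, set $H_i\leftarrow H_i+\eta_jA$.
\item Run a pass with $\lev_i(W)=1$ if $W^{-1}\succeq H_i/R_0$, and $\lev_i(W)=0$ otherwise.
\item Output $A^{-1}$ for every matrix $A$ released in any pass.
\end{enumerate}
\end{framed}

There are $T$ passes, so the list has at most $Tn/m=O(\ell^7/w)$ entries. Note that $Tn/m\le n$.

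\subsection{Privacy}

\begin{lemma}\label{lem:sandwich}
If $Y$ fits $W$ and $|Y|\ge m$, then $\gamma NW\preceq S_Y\preceq2NW$.
\end{lemma}

\begin{proof}
Apply (F3) with $t=m/(8C_0N)$. For every $u\neq0$, at least $m/2$ points have $|\langle u,y\rangle|>t\|u\|_W$. So $S_Y\succeq(m/2)t^2W=\gamma NW$. The upper bound is (F2).
\end{proof}

\begin{lemma}\label{lem:private}
For every dataset $X$ of size $n$ and every $i$, the outputs of \textsc{List-Decode} on $X$ and $X-i$ are $\approx_{1/2,\,10T\delta_0}$. In particular, the algorithm is $(1,\delta)$-DP.
\end{lemma}

\begin{proof}
We first check (A1). By Lemma~\ref{lem:sandwich}, the matrices fitted by a given $m$-set have log-determinants in an interval of length $D\log(2/\gamma)$. So the set belongs to at most $n$ families in the first pass. Every other pass has at most $J+1$ levels.

Next we check (A2). Suppose $Y$ fits $W$ and $|Y|>m$. By (F1) and Lemma~\ref{lem:sandwich},
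\[
h:=y_i^\top S_{Y-i}^{-1}\,y_i\le\frac{\kappa^2D}{\gamma N}.
\]
A linear change of variables maps $\cN(0,S_{Y-i})$ and $\cN(0,S_Y)$ to $\cN(0,I)$ and $\cN(0,I+he_1e_1^\top)$. The log-likelihood ratio of $q$ draws is distributed as $\frac12(c\chi_q^2-q\log(1+h))$, with $c=h/(1+h)$ under the first law and $c=h$ under the second. In both cases $|c-\log(1+h)|\le h^2$. By Fact~\ref{fact:conc}(d) and~\eqref{eq:params}, with probability $1-\delta_0$ its absolute value is at most
\[
2h\sqrt{q\log(2/\delta_0)}+qh^2/2\le\eps_0 .
\]
This proves (A2).

Now condition on the $i$-views of the earlier passes. They determine which records other than $i$ remain, and the matrices that these records carry. If $i$ has been discarded, the next pass has the same input in both executions. Otherwise Lemma~\ref{lem:view} applies, whatever the value of $H_i$. Averaging over these possibilities, the next $i$-views are $\approx_{2\eps_0,10\delta_0}$. Fact~\ref{fact:dp}(a) and (b) complete the proof.
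\end{proof}

\subsection{Accuracy}

Now let the data be drawn from $w\cP+(1-w)\cQ$. With probability $1-e^{-wn/8}$, at least $N$ samples come from $\cP$. Condition on their indices, and let $G$ be the first $N$ of them. The points of $G$ are i.i.d.\ from $\cP$ and independent of the other points.

\begin{lemma}\label{lem:events}
With probability $1-O(1/n)$, all of the following hold.
\begin{enumerate}[label=(E\arabic*),nosep]
\item $G$ fits $W^*$.
\item The conclusion of Lemma~\ref{lem:cover} holds in every pass.
\item If $A$ is released for $Y$, then $W^{-1}\preceq A\preceq(8/\gamma)W^{-1}$ for every $W$ that $Y$ fits.
\item Every matrix $A$ received by a record of $G$ satisfies $A\preceq\Gamma A^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (E1), apply Fact~\ref{fact:lc} to the $D$ coordinates of $(W^*)^{-1/2}y$ and take a union bound. This gives (F1). Fact~\ref{fact:conc}(b), applied to the outer products of these vectors truncated at squared norm $\kappa^2D$, then gives (F2). Slabs and their complements have VC dimension $O(D)$, so Facts~\ref{fact:lc} and~\ref{fact:conc}(a) give (F3) and (F4). Event (E2) fails with probability at most $T\delta_0$. For (E3), Fact~\ref{fact:conc}(c) shows that $S_Y/2\preceq\hat S\preceq2S_Y$ in all of the at most $n$ releases, with probability $1-1/n$. Now use Lemma~\ref{lem:sandwich}.

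For (E4), fix $i\in G$ and condition on all the other points. Let $E_i$ be the event that some released $A$ satisfies both $\|y_i\|_A\le n$ and $A\not\preceq\Gamma A^*$. By (F1) and (E3), every matrix received by $i$ has $\|y_i\|_A^2\le(8/\gamma)\kappa^2D\le n^2$. So it suffices to bound the probability of $E_i$.

Consider the execution on $X-i$, whose releases are independent of $y_i$. If $A\not\preceq\Gamma A^*$, there is a $u$ with $\|u\|_{W^*}^2>\Gamma\|u\|_{A^{-1}}^2$. Then $\|y_i\|_A\le n$ implies
\[
|\langle u,y_i\rangle|\le\|u\|_{A^{-1}}\|y_i\|_A\le n^{-4}\|u\|_{W^*},
\]
which has probability at most $C_0n^{-4}$ by Fact~\ref{fact:lc}. So $E_i$ has probability at most $C_0n^{-3}$ in this execution. For each fixed value of $y_i$, the event $E_i$ depends only on the output. Applying Lemma~\ref{lem:private} and averaging over $y_i$, its probability in the execution on $X$ is at most $e^{1/2}C_0n^{-3}+10T\delta_0$. Take a union bound over $i\in G$.
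\end{proof}

From now on we assume (E1)--(E4). When the weight is large, the first pass already succeeds.

\begin{lemma}\label{lem:large}
If $w\ge d^{-1/2}$, some output $\hat W$ satisfies $W^*/R\preceq\hat W\preceq RW^*$ with $R=O(\ell^{32}/w^2)$.
\end{lemma}

\begin{proof}
The first pass covers at least $N-U\ge N/2$ points of $G$ with at most $n/m$ sets. So some chosen set $Y$, which fits some $W$, has $s:=|Y\cap G|\ge Nm/(2n)\ge wm/6$. Since $w\ge d^{-1/2}$, the choice of $n$ gives $s\ge8q$.

Let $t=s/(8C_0N)=\Omega(w/\ell^6)$ and fix $u\ne0$. By (F3) for $Y$, at most $s/4+q$ of the shared points have $|\langle u,y\rangle|\le t\|u\|_W$. By (F4) for $G$, at most $q$ of them have $|\langle u,y\rangle|>\kappa\|u\|_{W^*}$. Some shared point has neither property, so $t\|u\|_W\le\kappa\|u\|_{W^*}$. The same holds with $W$ and $W^*$ exchanged. By (E3), the output for $Y$ satisfies the claim with $R=(8/\gamma)(\kappa/t)^2$.
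\end{proof}

For general weights we follow one record through all the passes. Say that $i\in G$ is \emph{served} in a pass if it lies in a set chosen at level at least $\lev_i(W^*)$. In that case its set fits some $W$ with $\lev_i(W)\ge\lev_i(W^*)$. By (E3) and (E4), the matrix it receives satisfies
\begin{equation}\label{eq:served}
W^{-1}\preceq A\preceq\Gamma A^* .
\end{equation}

\begin{lemma}\label{lem:served}
Some record of $G$ is served in every pass.
\end{lemma}

\begin{proof}
Fix a pass. For each $v$, the remaining records of $G$ with $\lev_i(W^*)=v$ form a member of $\cF_v$, by (E1). By (E2), all but $U$ of them are served. In each pass, $\lev_i(W^*)$ takes at most $J+1$ values as $i$ varies. So at most $T(J+1)U\le N/2$ records of $G$ ever fail to be served.
\end{proof}

\begin{lemma}\label{lem:general}
For every $w$, some output $\hat W$ satisfies $W^*/\Gamma\preceq\hat W\preceq R_0^2W^*$.
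\end{lemma}

\begin{proof}
Fix a record given by Lemma~\ref{lem:served}, and write $H$ for its matrix. Define
\[
\Psi_\eta(H)=g(H,\eta A^*)=\sum_{l=1}^D\log\Big(1+\frac\eta{\lambda_l}\Big),
\]
where the $\lambda_l$ are the eigenvalues of $(W^*)^{1/2}H(W^*)^{1/2}$. This quantity decreases as $H$ grows and increases with $\eta$.

In the first pass, $\lev_i(W)\ge\lev_i(W^*)$ gives $\det W^{-1}\ge e^{-1}\det A^*$. By~\eqref{eq:served}, after this pass $\det H\ge e^{-1}\det A^*$ and $H\preceq\Gamma A^*$. Therefore $\Psi_1(H)\le D\log(1+\Gamma)+1\le n$.

We claim that after stage $j$,
\begin{equation}\label{eq:halving}
\Psi_{\eta_j}(H)\le\max(2,\,n2^{-j}).
\end{equation}
We have just proved the case $j=0$. Let $H$ and $H'$ be the matrices before and after stage $j\ge1$, and let $\psi=\Psi_{\eta_j}(H')$. We may assume $\psi>2$. Consider one of the four passes of the stage, starting from a matrix $H''$ with $H\preceq H''\preceq H'$. Then $\psi\le g(H'',\eta_jA^*)\le n$. The record is served, so
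\[
\bar g(H'',\eta_jW^{-1})>\tfrac12\,g(H'',\eta_jA^*)\ge\psi/2>1 .
\]
Hence $g(H'',\eta_jW^{-1})\ge\psi/2$. Since $A\succeq W^{-1}$, the pass increases $\log\det H''$ by at least $\psi/2$. On the other hand, $H'\preceq H+4\Gamma\eta_jA^*=H+\eta_{j-1}A^*$ by~\eqref{eq:served}. Summing over the four passes,
\[
2\psi\le\log\det H'-\log\det H\le\Psi_{\eta_{j-1}}(H),
\]
which proves~\eqref{eq:halving} by induction.

After stage $J$ we have $\Psi_{\eta_J}(H)\le2$. So every $\lambda_l$ is at least $e^{-2}\eta_J$, and $H\succeq A^*/R_0$. Also $H\preceq\Gamma(1+4\sum_{j\ge1}\eta_j)A^*\preceq R_0A^*$, so $\lev_i(W^*)=1$ in the last pass. The record is served in that pass, and so it receives a matrix with
\[
A^*/R_0^2\preceq H/R_0\preceq W^{-1}\preceq A\preceq\Gamma A^* .
\]
Take $\hat W=A^{-1}$.
\end{proof}

\subsection{Completion of the analysis}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
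Privacy follows from Lemma~\ref{lem:private} and Fact~\ref{fact:dp}(c), with $\lceil2n/\eps\rceil$ samples in total. The failure probability $O(1/n)$ is at most $w/100$ when $C_3$ is large.

If $w\ge d^{-1/2}$, we use Lemma~\ref{lem:large}. Otherwise $n=O(L^{22}/w^4)$, and Lemma~\ref{lem:general} gives the factor $R_0^2=n^{O(\log n)}=\exp(O(\log^2(L/w)))$. In both cases some output satisfies $W^*/R\preceq\hat W\preceq RW^*$ for the stated $R$.

It remains to convert each output into a mean and a covariance. Write $\hat W=\left(\begin{smallmatrix}a&b^\top\\b&C\end{smallmatrix}\right)$, and set $\hat\mu=b/a$ and $\hat\Sigma=C-bb^\top/a$. For $v\in\BR^d$ we have $v^\top\hat\Sigma v=\min_t\|(t,v)\|_{\hat W}^2$, with the minimum at $t=-\langle v,\hat\mu\rangle$. The same formula relates $W^*$ to the mean $\mu$ and covariance $\Sigma$ of $\cP$. So $\Sigma/R\preceq\hat\Sigma\preceq R\Sigma$. For $u=(-\langle v,\hat\mu\rangle,v)$,
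\[
\langle v,\mu-\hat\mu\rangle^2\le\|u\|_{W^*}^2\le R\|u\|_{\hat W}^2=R\,v^\top\hat\Sigma v .
\]
This holds for all $v$, so $\|\hat\Sigma^{-1/2}(\mu-\hat\mu)\|_2^2\le R$.
\end{proof}

\paragraph{Density estimation:} Lemma D.3 of~\cite{AMN24} states the following. Suppose we have $k'$ pairs that include an $R$-approximation of each component of weight at least $\alpha/k$ in a mixture of $k$ Gaussians. Then an $(\eps,0)$-DP algorithm learns the mixture to total variation distance $O(\alpha)$, with probability $0.9$, from $O\big(kd^2\log(Rkk'd/\alpha)(\alpha^{-2}+(\alpha\eps)^{-1})\big)$ samples. Running it on fresh samples after Theorem~\ref{thm:main} with $w=\alpha/k$ gives the bound stated in the introduction.

\section{Lower Bound}\label{sec:lower}

We first justify the remark that $R=\Omega(1/w)$ is necessary. For every unit vector $u$, the distribution $\cN(0,I)$ contains $\cN(0,\Sigma_u)$ with weight $w$, where $\Sigma_u=I-(1-w^2)uu^\top$. Take $e^{\Omega(d)}$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value. If $\hat\Sigma$ is within a factor $R$ of both $\Sigma_u$ and $\Sigma_{u'}$, then $3/(4R)\le u^\top\hat\Sigma u\le Rw^2$. So either $R\ge\sqrt3/(2w)$ or the list has size $e^{\Omega(d)}$.

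We now prove Theorem~\ref{thm:lower}. We work with complex Gaussians, for which the relevant geometry has closed formulas.

\subsection{A test function}

Let $s=\lfloor d/2\rfloor$. Let $\cH$ be the manifold of positive definite Hermitian $s\times s$ matrices, with the invariant metric $\|E\|_\Sigma=\|\Sigma^{-1/2}E\Sigma^{-1/2}\|_F$. Gradients, divergences, lengths $|\cdot|$ and the Laplacian $\Delta$ refer to this metric. For $\Sigma\in\cH$ with eigenvalues $e^{a_1}\ge\cdots\ge e^{a_s}$, set
\[
x_{ij}=\frac{a_i-a_j}2,\qquad F(\Sigma)=\sum_{i<j}\log\frac{\sinh x_{ij}}{x_{ij}},\qquad\varphi=e^{-F},\qquad\varrho=\frac12\sum_{i<j}(e_i-e_j),
\]
and let $\lambda=\|\varrho\|_2^2=s(s^2-1)/12$.

We use two classical facts~\cite[Chapter II]{Hel84}. In the coordinates $\Sigma=e^B$, the Riemannian volume is $\varphi^{-2}dB$. On functions of the eigenvalues, $\Delta f=\vartheta^{-1}(\sum_i\partial_{a_i}^2-\lambda)(\vartheta f)$, where $\vartheta=\prod_{i<j}\sinh x_{ij}$. The Vandermonde polynomial $\vartheta\varphi$ is harmonic, so
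\begin{equation}\label{eq:eigen}
\Delta\varphi=-\lambda\varphi,\qquad\text{or equivalently}\qquad\Delta F=\lambda+|\nabla F|^2 .
\end{equation}

\begin{lemma}\label{lem:gap}
There is a constant $c_1>0$ such that $\lambda-|\nabla F|^2\ge c_1s^5/(s^2+F)$ everywhere.
\end{lemma}

\begin{proof}
The function $h(x)=\coth x-1/x$ is odd and increasing. It satisfies $h(x)\le x/(1+x)$ for $x\ge0$, because $e^{2x}\ge1+2x+2x^2$. We have $|\nabla F|=\|b\|_2$, where $b=\frac12\sum_{i<j}h(x_{ij})(e_i-e_j)$ has nonincreasing coordinates. Hence $\langle\varrho-b,b\rangle\ge0$, and
\[
\lambda-\|b\|_2^2\ge\langle\varrho-b,\varrho\rangle\ge\frac12\sum_{i<j}\frac{j-i}{1+x_{ij}}\ge\frac{\big(\sum_{i<j}\sqrt{j-i}\big)^2}{2\sum_{i<j}(1+x_{ij})} .
\]
The numerator is $\Omega(s^5)$. The denominator is $O(s^2+F)$, because $\sinh x/x\ge e^{x/2}/2$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $r=\log R$. To each nonempty list of at most $e^{s^2}$ matrices in $\cH$ we can associate a smooth function $\Psi>0$ such that $V:=-\Delta\Psi/\Psi-\lambda$ is nonnegative everywhere, and $V(\Sigma)=\Omega(s^3/r^2)$ whenever $\Sigma$ is within a factor $R$ of a listed matrix. Moreover, $V$ and $|\nabla\log\Psi|$ are bounded by a function of $s$.
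\end{lemma}

\begin{proof}
Let $K=s^2r$ and $p=c_1s^2$, so $p\ge1$ for large $d$. Set $\psi=e^{-F}(K+F)^{-p}$ and $\sigma=p/(K+F)$. By the chain rule and~\eqref{eq:eigen},
\[
-\frac{\Delta\psi}\psi-\lambda=\sigma\big(\lambda-|\nabla F|^2\big)-\Big(1+\frac1p\Big)\sigma^2|\nabla F|^2\ge\frac{c_1^2s^7}{2(K+F)^2}.
\]
The inequality uses Lemma~\ref{lem:gap} and $|\nabla F|^2\le\lambda\le s^3/12$. For each listed $\hat\Sigma_j$, let $F_j$ and $\psi_j$ be the compositions of $F$ and $\psi$ with the isometry $\Sigma\mapsto\hat\Sigma_j^{-1/2}\Sigma\hat\Sigma_j^{-1/2}$. Let $\Psi=\sum_j\psi_j$. Then $V$ is the average of the quantities above with weights $\psi_j/\Psi$, and $\nabla\log\Psi$ is the same average of the $\nabla\log\psi_j$. This gives nonnegativity and boundedness.

If $\Sigma$ is within a factor $R$ of $\hat\Sigma_j$, then $F_j(\Sigma)\le K$, so $\psi_j(\Sigma)\ge e^{-K}(2K)^{-p}$. The terms with $F_{j'}>2K$ sum to at most $e^{s^2-2K}(3K)^{-p}$, which is smaller. So at least half of the weight is on terms with $F_{j'}\le2K$, and $V\ge c_1^2s^7/(36K^2)$.
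\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Reduction to one Gaussian.} Suppose a list-decoder uses $n_0$ samples. Given $n=\lfloor10wn_0\rfloor$ samples from $\cN(0,\Sigma)$, we can simulate its input from $w\cN(0,\Sigma)+(1-w)\cN(0,I)$, using each given sample at most once. By Markov's inequality we run out with probability at most $0.1$. In that case, or if the list is empty, we output $\{I\}$. This algorithm is $(\eps,\delta)$-DP and succeeds with probability at least $1/2$.

A circular complex Gaussian vector $x$ with covariance $\Sigma\in\cH$ gives the real Gaussian vector $\sqrt2(\operatorname{Re}x,\operatorname{Im}x)$, whose covariance is the real representation of $\Sigma$. If $d$ is odd, append an independent standard coordinate and remove it from the outputs. Average each output matrix with its conjugate under multiplication by $\sqrt{-1}$. The result represents a member of $\cH$, and the Loewner inequalities with $\Sigma$ are preserved. So we have an $(\eps,\delta)$-DP algorithm that takes $n$ complex samples and outputs at most $e^{s^2}$ matrices in $\cH$, one of which is within a factor $R$ of $\Sigma$ with probability at least $1/2$.

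\emph{The prior.} Fix $\xi>0$. Let $f$ be a smooth, compactly supported function of $\|\log\Sigma\|_F^2$ with $\int f^2\varphi^2=1$ and $\int|\nabla f|^2\varphi^2\le\xi^2$. Such an $f$ is obtained by dilating a bump function, since $\varphi^2$ times the Riemannian volume is $dB$, and $\|B\|_F$ is the distance from $I$. Draw $\Sigma$ with density $f^2\varphi^2$, draw the samples, and run the algorithm. Let $\Psi$ and $V$ be given by Lemma~\ref{lem:test} for the output list. Then $\BE V(\Sigma)=\Omega(s^3/r^2)$.

\emph{Integration by parts.} Let $Z=\nabla\log\Psi-\nabla\log\varphi$. By~\eqref{eq:eigen},
\[
\varphi^{-2}\dv(\varphi^2Z)=\frac{\Delta\Psi}\Psi-\frac{\Delta\varphi}\varphi-|Z|^2=-V-|Z|^2 .
\]
Let $p_\Sigma$ be the density of one sample and let $S_i=\nabla_\Sigma\log p_\Sigma(x_i)$. For fixed samples and a fixed output, the divergence of $f^2\varphi^2\prod_ip_\Sigma(x_i)\,Z$ integrates to zero over $\cH$. We integrate this identity over the samples and the output, which is justified by the bounds in Lemma~\ref{lem:test}. This gives
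\begin{equation}\label{eq:ibp}
\BE V+\BE|Z|^2=2\,\BE\langle Z,\nabla f/f\rangle+\sum_{i=1}^n\BE\langle Z,S_i\rangle .
\end{equation}
The first term on the right is at most $2\xi(\BE|Z|^2)^{1/2}$.

\emph{Using privacy.} Condition on $\Sigma$. In normalized coordinates, $S_i=gg^*-I$ for a standard complex Gaussian $g$. So $\BE S_i=0$, $\BE\langle E,S_i\rangle^2=|E|^2$ for each fixed tangent vector $E$, and $\BE|S_i|^4=O(s^4)$. Let $P$ be the joint law of the output and $x_i$, and let $Q$ be the product of its marginals. Resampling $x_i$ shows that $P\approx_{\eps,\delta}Q$, and we have $\BE_Q\langle Z,S_i\rangle=0$.

Write $P-Q=\nu_1+\nu_2$, where $\nu_2=(P-e^\eps Q)_+-(e^{-\eps}Q-P)_+$. Then $|\nu_1|\le2\eps Q$, while $|\nu_2|\le P+Q$ has total mass at most $2\delta$. By H\"older's inequality,
\[
\BE_P\langle Z,S_i\rangle\le\Big(2\eps+O(s\delta^{1/4})\Big)\big(\BE[|Z|^2\mid\Sigma]\big)^{1/2}=O(\eps)\big(\BE[|Z|^2\mid\Sigma]\big)^{1/2}.
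\]
Average over $\Sigma$ and substitute into~\eqref{eq:ibp}. With $a=(\BE|Z|^2)^{1/2}$, we get
\[
\BE V\le(2\xi+O(n\eps))\,a-a^2\le(\xi+O(n\eps))^2 .
\]
Letting $\xi\to0$ gives $n\eps=\Omega(s^{3/2}/r)$. Since $n\le10wn_0$, we conclude that $n_0=\Omega(d^{3/2}/(w\eps\log R))$. \qed

\end{document}
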